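\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{{\bar x}}
\newcommand{\bd}{{\bar d}}
\newcommand{\sd}{\partial}
\newcommand{\hsd}{\partial^\infty}
\newcommand{\csd}{\bar\partial}
\newcommand{\rsd}{\hat\partial}
\newcommand{\hcsd}{\bar\partial^\infty}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\begin{document}
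\title[Non-Stationary Limits of Gradient Sampling]{Non-Stationary Limits of the Gradient Sampling Algorithm on Directionally Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Burke and Lin analyzed gradient sampling on continuous directionally Lipschitz functions that are $C^1$ on an open set of full measure. Their theorem allows the sampling radius to stop decreasing while the iterates converge to a point where the Clarke subdifferential is empty or the steepest descent direction is degenerate. We show that both failures occur. For each backtracking factor we construct such a function on the plane on which the algorithm converges with probability one, from almost every starting point, to a point with empty Clarke subdifferential. We then determine exactly which subdifferentials and horizon cones occur, for some function and starting point, at a non-stationary limit of this kind. For a nonempty subdifferential the condition of Burke and Lin cannot be improved. For an empty one, the only further restriction is that the horizon cone contain two directions at an angle of at least $\pi/2$. Finally, no change of search direction rules out non-stationary limits if the sufficient decrease test is kept. All of the examples have singular parts of Cantor type.
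\end{abstract}

\maketitle

\section{Introduction}

The gradient sampling (GS) algorithm of Burke, Lewis and Overton \cite{BLO05} minimizes a nonsmooth function by searching opposite to the shortest convex combination of gradients drawn at random near the current iterate. Suppose the objective is locally Lipschitz and $C^1$ on an open set of full measure. Kiwiel \cite{Kiw07} showed that then, with probability one, either the function values tend to $-\infty$ or the sampling radius tends to zero and all cluster points are Clarke stationary (see \cite[Theorem 3.1]{BCLOS}). Burke and Lin \cite{BL} carried this theory over to continuous functions that are directionally Lipschitz in the sense of Rockafellar \cite{Roc79}, at the price of one more outcome. The radius may stop decreasing, and the iterates then converge to a point that need not be stationary. We call this a \emph{stall}. According to \cite{BL}, at a non-stationary limit of this kind either the Clarke subdifferential is empty, or the steepest descent direction is \emph{degenerate}, meaning that it is not interior to the polar of the horizon cone. No stalling run is exhibited in \cite{BL}, which closes with two questions. Does the empty case arise, and under what conditions? Can the degenerate case be avoided by changing the search direction?

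This note answers these questions under the hypotheses of \cite{BL}. Theorem \ref{thm:empty} shows that the empty case can be the typical behavior of the algorithm. Given the backtracking factor, we construct a function on $\R^2$ with no stationary point, whose Clarke subdifferential is empty only on a discrete set. From almost every starting point, and for all values of the other parameters, the iterates converge to a point of that set with probability one. Theorem \ref{thm:char} gives the final form of the Burke--Lin alternative, as far as it can be expressed through the Clarke subdifferential and its horizon cone. Every degenerate nonempty subdifferential occurs at a stall, for a suitable function and starting point. An empty subdifferential with a given pointed horizon cone occurs if and only if the cone contains two directions at an angle of at least $\pi/2$. Corollary \ref{cor:dir} shows that no rule for choosing the direction prevents stalls as long as the line search test is unchanged.

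Our examples are not absolutely continuous on lines, which \cite{BL} expressly permits. That the gradients of the Cantor function fail to generate its Clarke subdifferential is well known; see \cite[Section 3]{DIL}, and see \cite{BLO02} for the positive result under absolute continuity. The use of singular functions to prescribe a gradient almost everywhere goes back to Luzin; see \cite{MP} for several variables. Here this must be done while keeping the function monotone with respect to a cone, a property tied to directional Lipschitz continuity in \cite{BBL}. The main difficulty is then to steer a random sequence exactly onto a discrete set. Failures on Lipschitz functions are known for the subgradient method \cite{DD,RZ}, and for the gradient method with an Armijo--Wolfe line search \cite{AO}, where the cause is a contracting zigzag. A zigzag also drives our first example, although by Kiwiel's theorem the GS algorithm escapes from every Lipschitz trap of this sort.

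Section \ref{sec:prelim} collects the facts we need on subdifferentials, descent directions and Cantor staircases. Section \ref{sec:gs} states the algorithm and proves the three results in the order given above. Section \ref{sec:conc} comments on their scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We follow \cite{RW,BL}. The closed Euclidean unit ball is $\bB$, and $B_\eta(x)$ is the open ball of radius $\eta$ about $x$. A set $C\subset\Rn$ has horizon cone $C^\infty$ and support function $\sigma_C(d):=\sup_{v\in C}\ip{v}{d}$, with $\sigma_\emptyset\equiv-\infty$. The polar of a cone $K$ is $K^*$. A cone is \emph{pointed} if no finite nonempty sum of its nonzero elements vanishes. For a pointed closed convex cone $K$, the set $\intr K^*$ is nonempty and consists of those $d$ with $\ip{w}{d}<0$ for all nonzero $w\in K$. If $C$ is nonempty, closed and convex with $C^\infty=K$, then $\intr K^*$ is the interior of the domain of $\sigma_C$. Hence $\sigma_C$ is finite and continuous there, and
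\begin{equation}\label{eq:supp}
C=\{v\mid \ip{v}{d}\le\sigma_C(d)\ \ \forall\, d\in\intr K^*\}.
\end{equation}
This applies in particular to $C=K$.

Let $f:\Rn\to\R$ be continuous. Its regular subdifferential $\rsd f(x)$ is the set of $v$ with $f(z)\ge f(x)+\ip{v}{z-x}+o(\norm{z-x})$. Consider sequences $x^j\to\bx$ and $v^j\in\rsd f(x^j)$. The limits of such $v^j$ form the subdifferential $\sd f(\bx)$, and the limits of $t_jv^j$ with $t_j\downarrow0$ form the horizon subdifferential $\hsd f(\bx)$. Their Clarke counterparts are $\csd f(\bx)$ and $\hcsd f(\bx)$. We call the latter the \emph{horizon cone} of $f$ at $\bx$, and we call $\bx$ \emph{stationary} if $0\in\csd f(\bx)$.

The function $f$ is \emph{directionally Lipschitz at} $\bx$ if there are a unit vector $u$, $\eta>0$ and $M\in\R$ such that
\[
f(x+td)-f(x)\le Mt\qquad\forall\,x\in B_\eta(\bx),\ d\in B_\eta(u),\ t\in(0,\eta].
\]
It is \emph{directionally Lipschitz} if this holds at every point.

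\begin{prop}[Clarke Subgradients]\label{prop:rw}
\cite[Theorems 8.49 and 9.13, Exercise 9.42]{RW}
A continuous function $f$ is Lipschitz near $\bx$ if and only if $\hsd f(\bx)=\{0\}$, and it is directionally Lipschitz at $\bx$ if and only if $\hsd f(\bx)$ is pointed. In the latter case $K:=\hcsd f(\bx)=\conv\hsd f(\bx)$ is a pointed closed convex cone, $C:=\csd f(\bx)=\conv\sd f(\bx)+K$ is closed and convex, and $C^\infty=K$ unless $C$ is empty.
\end{prop}

The standing hypothesis of \cite{BL} is
\begin{center}\it
$\cH$: $f:\Rn\to\R$ is continuous, and is $C^1$ on an open set $\cD$ of full measure.
\end{center}

\subsection{Descent Directions and Blocking Pairs}
We use the following consequence of the approximate mean value theorem \cite[Theorem 3.4.7]{BZ}. If $\ip{v}{d}\le M$ for all regular subgradients $v$ of a continuous function $f$ at points of an open set $U$, then
\begin{equation}\label{eq:mvt}
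f(x+td)-f(x)\le Mt\quad\text{whenever $t>0$ and }[x,x+td]\subset U .
\end{equation}

\begin{lem}[Uniform Slope Bound]\label{lem:usc}
Let $f$ be continuous, and directionally Lipschitz at $\bx$, with $C$ and $K$ as in Proposition \ref{prop:rw}. Let $\bd\in\intr K^*$ and $M>\sigma_C(\bd)$. Then there is $\eta>0$ such that $\ip{v}{d}\le M$ for all $x\in B_\eta(\bx)$, $v\in\rsd f(x)$ and $d\in B_\eta(\bd)$.
\end{lem}

\begin{proof}
Otherwise there are $x^j\to\bx$, $d^j\to\bd$ and $v^j\in\rsd f(x^j)$ with $\ip{v^j}{d^j}>M$. A cluster point $v$ of $\{v^j\}$ would lie in $C$ and satisfy $\ip{v}{\bd}\ge M$, so $\norm{v^j}\to\infty$. A cluster point $w$ of $v^j/\norm{v^j}$ is then a unit vector in $K$ with $\ip{w}{\bd}\ge0$, contrary to $\bd\in\intr K^*$.
\end{proof}

Under $\cH$, nearby gradients need not generate the Clarke subdifferential (see Remark \ref{rem:gap}). In the nondegenerate case they still produce vectors that are short enough.

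\begin{lem}[Short Combinations of Gradients]\label{lem:short}
Let $f$ satisfy $\cH$ and be directionally Lipschitz at $\bx$, with $C$ and $K$ as above. Suppose that $C\ne\emptyset$, $p:=\proj_C(0)\ne0$ and $-p\in\intr K^*$. Then, for every $\eta>0$,
\[
\dist\bigl(0,\conv\nabla f(\cD\cap B_\eta(\bx))\bigr)\le\norm{p}.
\]
\end{lem}

\begin{proof}
Let $q$ be the shortest vector in the closure of this convex hull. We may assume $q\ne0$. Set $\bd:=-p/\norm p$, so that $\sigma_C(\bd)=-\norm p$, and fix $s>0$ with $d:=\bd-sq/\norm q\in\intr K^*$. Let $\delta>0$. By Lemma \ref{lem:usc} and the projection theorem,
\[
\ip{\nabla f(x)}{d}\le M:=-\norm p+\delta-s\norm q\qquad\text{for all $x\in\cD$ near $\bx$.}
\]
By Lemma \ref{lem:usc}, applied to $d$, and \eqref{eq:mvt}, there is $M'$ such that $t\mapsto f(x+td)-M't$ is nonincreasing for $x$ near $\bx$ and small $t$. The increment of a nonincreasing function is at most the integral of its derivative. For almost every $x$ we have $x+td\in\cD$ for almost every $t$. Hence $f(x+td)-f(x)\le Mt$ for small $t>0$ and almost every $x$ near $\bx$, and by continuity for every $x$ near $\bx$.

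It follows that $\ip{v}{d}\le M$ for all regular subgradients $v$ near $\bx$, and so for all $v\in C$ by Proposition \ref{prop:rw}. Taking $v=p$ gives $-\norm p-s\norm p\le M$, that is, $s\norm q\le s\norm p+\delta$. Now let $\delta\downarrow0$.
\end{proof}

\begin{defn}[Blocking Pairs]\label{def:block}
Let $K\subset\Rn$ be a pointed closed convex cone, and let $C$ be empty or a closed convex set with $C^\infty=K$. The pair $(C,K)$ is \emph{blocking} if one of the following holds.
\begin{enumerate}
\item[(E)] $C=\emptyset$, and $\ip{a}{w}\le0$ for some unit vectors $a,w\in K$.
\item[(N)] $C\ne\emptyset$, $0\notin C$, and $-\proj_C(0)\notin\intr K^*$.
\end{enumerate}
\end{defn}

\noindent
Condition (N) is the degeneracy condition of \cite{BL}.

\subsection{Cantor Staircases}
Let $\cC$ be the ternary Cantor set and $\Theta$ the Cantor function, extended by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. From $\Theta(3^{-j})=2^{-j}$ and symmetry we get
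\begin{equation}\label{eq:cantor}
\Theta(s)\ge\tfrac12s^{2/3}\quad(0\le s\le1),\qquad
\Theta(\tfrac13-s)=\tfrac12-\Theta(s)\quad(|s|\le\tfrac13).
\end{equation}
The staircase $S(s):=\lfloor s\rfloor+\Theta(s-\lfloor s\rfloor)$ is continuous, nondecreasing, and locally constant off $\cC+\Z$, with $|S(s)-s|\le\frac12$. Each point of $\cC+\Z$ lies, for every $j$, in a closed interval of length $3^{-j}$ on which $S$ increases by $2^{-j}$. So $S$ is neither differentiable at nor Lipschitz near such a point. The rescaled staircases $S_i(s):=4^{-i}(S(4^is)-\frac12)$ are locally constant off closed null sets and satisfy
\begin{equation}\label{eq:Si}
s-4^{-i}\le S_i(s)\le s .
\end{equation}

\section{The Gradient Sampling Algorithm}\label{sec:gs}

Let $f$ satisfy $\cH$. We study the algorithm of \cite{BL} in the setting of its main convergence theorem, where both stopping tolerances are zero.

\smallskip
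\noindent\rule{\textwidth}{1pt}

\noindent{\bf The GS Algorithm}

\noindent\rule{\textwidth}{1pt}

\noindent{\bf Initialization:} Choose a point $x^0$ of differentiability of $f$, a sample size $m\ge n+1$, numbers $\eps_0,\nu_0>0$, and $\beta,\gamma,\theta_\eps,\theta_\nu\in(0,1)$.

\noindent{\bf For $k=0,1,2,\dots$ do}
\begin{enumerate}[label=(\roman*)]
\item Draw $x^{k,1},\dots,x^{k,m}$ independently and uniformly from $x^k+\eps_k\bB$. Stop if one of them lies outside $\cD$ or if $\nabla f(x^k)=0$.
\item Let $g^k$ be the shortest vector in $\conv\{\nabla f(x^k),\nabla f(x^{k,1}),\dots,\nabla f(x^{k,m})\}$.
\item If $\norm{g^k}\le\nu_k$, set $(x^{k+1},\eps_{k+1},\nu_{k+1}):=(x^k,\theta_\eps\eps_k,\theta_\nu\nu_k)$ and $t_k:=0$, and go to the next iteration.
\item Otherwise keep $\eps_k$ and $\nu_k$, set $d^k:=-g^k/\norm{g^k}$, and let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
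\begin{equation}\label{eq:armijo}
f(x^k+td^k)<f(x^k)-\beta t\norm{g^k}.
\end{equation}
\item If $f$ is differentiable at $x^k+t_kd^k$, let $x^{k+1}$ be this point. If not, let $x^{k+1}$ be any point of differentiability within distance $\min\{t_k,\eps_k\}$ of it such that $f(x^{k+1})<f(x^k)-\beta t_k\norm{g^k}$.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}
\smallskip

We say that a run \emph{stalls at} $\bx$ if it is infinite, $\inf_k\nu_k>0$, and $x^k\to\bx$. This is the situation of outcome (c) in the main theorem of \cite{BL}. In such a run the reduction in (iii) happens only finitely often, so $\bar\eps:=\inf_k\eps_k>0$. The next lemma is a form of the usual sampling argument of \cite{BLO05,Kiw07}.

\begin{lem}[Recurrence of Samples]\label{lem:rec}
With probability one, all samples lie in $\cD$ and the following holds. If the run stalls at $\bx$, then $t_k\to0$, and for any nonempty open sets $U_1,\dots,U_m\subset B_{\bar\eps/2}(\bx)$ there are infinitely many $k$ with $x^{k,i}\in U_i$ for $i=1,\dots,m$.
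\end{lem}

\begin{proof}
The samples lie in $\cD$ almost surely because $\cD$ has full measure. In a stalled run $f(x^k)$ converges and $f(x^k)-f(x^{k+1})\ge\beta t_k\inf_j\nu_j$, so $t_k\to0$.

For the last claim it suffices to treat the countably many $m$-tuples of balls with rational centers and radii. Fix one. Whenever all its balls lie in $x^k+\eps_k\bB$, the conditional probability, given the past, that $x^{k,i}\in U_i$ for all $i$ is at least $\prod_i(\mathrm{vol}\,U_i/\mathrm{vol}\,\eps_0\bB)$. By L\'evy's extension of the Borel--Cantelli lemma \cite[Theorem 12.15]{Wil}, almost surely this event occurs infinitely often if the inclusions hold infinitely often. In a run that stalls at $\bx$, balls contained in $B_{\bar\eps/2}(\bx)$ satisfy the inclusions for all large $k$.
\end{proof}

\subsection{Convergence to Points with Empty Subdifferential}\label{sec:empty}
In this subsection $n=2$, points are written $x=(\xi,y)$, and $T:=\{0\}\times\Z$. Our function is a perturbation of a steep valley that descends along the vertical axis. The floor of the valley narrows to zero width at each point of $T$. The gradients take only two directions, and their lengths are so far apart that step (ii) never mixes them. The horizontal lengths of leftward and rightward steps then belong to two interlaced geometric sequences. This forces the zigzag of the iterates to contract to the width of the floor, after which they cannot pass the next point of $T$.

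Fix $\gamma\in(0,1)$. Set $\alpha:=\sqrt\gamma/2$ and $\Gamma:=22/(1-\sqrt\gamma)$, choose $\eta>0$ with
\begin{equation}\label{eq:eta}
\eta\le\frac{\alpha\gamma}{4},\qquad \eta\le\frac1{2\Gamma},\qquad \frac{(1+2\eta)^2}{1-2\eta}<\gamma^{-1/2},
\end{equation}
and put $\lambda:=\alpha\eta/2$ and $A:=28/(\lambda\gamma)$. Note that $\eta\le1/8$ and $1/A\le\lambda\le\eta/2$.

We first prescribe the gradients. The unit vectors
\[
e_+:=\bigl(\tfrac12,\tfrac{\sqrt3}2\bigr),\qquad e_-:=\bigl(-\alpha,\sqrt{1-\alpha^2}\bigr)
\]
make angles of at most $\pi/6$ with $(0,1)$, so $\ip{e_+}{e_-}\ge\frac12$. Define open \emph{cells} by
\[
\begin{aligned}
P_0^\pm&:=\{x\mid\pm\xi>0,\ \dist(x,T)>16^{-1}\},\\
P_j^\pm&:=\{x\mid\pm\xi>0,\ 16^{-j-1}<\dist(x,T)<16^{-j}\}\qquad(j\ge1).
\end{aligned}
\]
The complement $Z$ of their union consists of the vertical axis and the circles of radii $16^{-j}$, $j\geq 1$, about the points of $T$. Let $v(x):=4^je_+$ on $P_j^+$ and $v(x):=2\cdot4^je_-$ on $P_j^-$. With $\tau(x):=\min\{1,\dist(x,T)\}$ we have
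\begin{equation}\label{eq:v}
\max\{1,\tfrac14\tau(x)^{-1/2}\}\le\norm{v(x)}\le2\tau(x)^{-1/2}\qquad(x\notin Z).
\end{equation}

Next we define the valley $h$. Let
\[
\rho(y):=\tfrac\lambda2\dist(y,\Z),\qquad N(x):=\max\{|\xi|,\rho(y)\},\qquad F(x):=N(x)+\lambda y,
\]
\[
\Psi(s):=A\int_0^s\dist(s',\lambda\Z)^{-1/2}\,ds',\qquad h:=\Psi\circ F .
\]
Since $F$ is $2$-Lipschitz and maps $T$ into $\lambda\Z$, we have $\dist(F(x),\lambda\Z)\le2\tau(x)$. Therefore, with $\Psi'=+\infty$ on $\lambda\Z$,
\begin{equation}\label{eq:Psi}
\Psi'\ge A\ \text{ on }\R,\qquad \Psi'(s)\ge\tfrac A2\,\tau(x)^{-1/2}\ \text{ if }|s-F(x)|\le2\tau(x).
\end{equation}
Set $r(x):=\min\{1,\dist(x,Z)\}$ and $\mu(x):=\min\{1,N(x)\}$. Then
\[
r(x)\le\min\{1,|\xi|\}\le\mu(x)\le\tau(x),
\]
and $\mu$ vanishes only on $T$. Finally, let $f:=h$ on $Z$, and for $x\notin Z$ let
\begin{equation}\label{eq:f}
\begin{aligned}
f(x)&:=\ip{v(x)}{x}+\sup_{i\ge1}S_i(q_i(x)),\quad\text{where}\\
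q_i(x)&:=h(x)-\ip{v(x)}{x}-(1-2^{-i})\,r(x).
\end{aligned}
\end{equation}

\begin{lem}[Properties of $f$]\label{lem:f}
The function $f$ is directionally Lipschitz, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $h-r\le f\le h$.
\item $f$ satisfies $\cH$ with a set $\cD\subset\R^2\setminus Z$ on which $\nabla f=v$.
\item $\csd f(x)=\emptyset$ if and only if $x\in T$.
\item Every Clarke subgradient of $f$ has second coordinate at least $1/8$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:Si}, on each cell
\[
h-r+2^{-i}r-4^{-i}\le\ip{v}{\cdot}+S_i\circ q_i\le h-r+2^{-i}r .
\]
This gives (a). It also shows that the $i$th term of the supremum exceeds all later terms wherever $r>2^{1-i}$. So on each cell the supremum is locally a finite maximum, and $f$ is continuous there. Continuity at points of $Z$ follows from (a).

Let $d=(d_1,1)$ with $|d_1|\le\lambda/2$. Then $\norm d\le2$ and $F(x+td)\ge F(x)+\lambda t/2$ for $t\ge0$. For $x\notin Z$ and small $t>0$, \eqref{eq:v} and \eqref{eq:Psi} give
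\[
q_i(x+td)-q_i(x)\ge t\bigl(\tfrac14\lambda A-4-2\bigr)\tau(x)^{-1/2}\ge t .
\]
Thus $q_i$ increases at rate at least $1$ along every segment of direction $d$ contained in a cell. By Fubini's theorem the preimage under $q_i$ of a closed null set is null. Hence $S_i\circ q_i$ is constant near almost every point of a cell, and by local finiteness so is the supremum. This proves (b), with $\cD$ the set of points outside $Z$ near which the supremum is constant.

The supremum is also nondecreasing along these segments, and $\ip{v}{d}\ge\frac12\norm v\ge\frac18\tau^{-1/2}$. Consequently
\begin{equation}\label{eq:mono}
f(x+td)-f(x)\ge\tfrac t8\Bigl(\max_{[x,x+td]}\tau\Bigr)^{-1/2}\qquad(t>0)
\end{equation}
whenever the segment meets $Z$ in finitely many points. This is the case if the line containing it misses $T$. By continuity \eqref{eq:mono} holds for every $x$. So $f$ is nonincreasing in all directions near $(0,-1)$, and is directionally Lipschitz.

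By \eqref{eq:mono}, a regular subgradient at $x$ has second coordinate at least $\frac18\tau(x)^{-1/2}$, and there is none if $x\in T$. With Proposition \ref{prop:rw} this gives (d) and shows that $\csd f$ is empty on $T$. Near any other point the gradients on the dense set $\cD$ are bounded, so the subdifferential there is nonempty.
\end{proof}

\begin{lem}[Stepsize Bounds]\label{lem:steps}
Let $x=(\xi,y)\notin Z$ and $x'=(\xi',y'):=x-te$, where $t>0$ and $e\in\{e_+,e_-\}$. Put $l:=|\xi'-\xi|$, so that $\alpha t\le l\le t/2$.
\begin{enumerate}[label=(\alph*)]
\item If $e=v(x)/\norm{v(x)}$ and $\gamma\mu(x)\le t\le\mu(x)$, then $f(x')\le f(x)-t\norm{v(x)}$.
\item If $f(x')\le f(x)$, then $|\xi'|\le N(x)+\eta(\mu(x)+l)$ and $l\le3N(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The step points toward the axis, so $|\xi'|\le\max\{|\xi|,t/2\}\le N(x)$. Also $\rho(y')\le\rho(y)+\frac\lambda2(y-y')$ and $y-y'\ge t/2$. Hence $F(x')\le F(x)-\lambda t/4$. We have $\lambda t/4\le2\tau(x)$ and $r(x)\le\mu(x)\le t/\gamma$. So Lemma \ref{lem:f}(a), \eqref{eq:Psi} and \eqref{eq:v} yield
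\[
f(x')-f(x)\le h(x')-h(x)+r(x)\le-t\Bigl(\frac{\lambda A}8-\frac1\gamma\Bigr)\tau(x)^{-1/2}\le-t\norm{v(x)} .
\]

(b) By Lemma \ref{lem:f}(a), $h(x')\le h(x)+r(x')$. Since $\Psi'\ge A\ge1/\lambda$, it follows that $F(x')\le F(x)+\lambda r(x')$. Using $y-y'\le l/\alpha$ and $r(x')\le\min\{1,|\xi'|\}\le\mu(x)+l$, we obtain
\[
|\xi'|\le N(x)+\lambda l/\alpha+\lambda(\mu(x)+l)\le N(x)+\eta(\mu(x)+l).
\]
Then $l\le|\xi|+|\xi'|\le(2+\eta)N(x)+\eta l$, and so $l\le3N(x)$.
\end{proof}

Let $\Lambda$ be the additive group generated by the vectors $\gamma^ie_\pm$, $i\ge0$. It is countable, so the set $X:=\{x\mid x+\Lambda\subset\cD\}$ has full measure. Consider a run with $x^0\in X$ in which all samples lie in $\cD$.

If $w$ and $w'$ are distinct values of $v$ with $\norm w\le\norm{w'}$, then $\norm{w'}\ge2\norm w$, and so $\ip{w'}{w}\ge\frac12\norm{w'}\norm w\ge\norm w^2$. The shortest vector in the convex hull of finitely many values of $v$ is therefore the shortest of those values. By induction, for all $k$,
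\begin{equation}\label{eq:run}
x^k\in x^0+\Lambda\subset\cD,\qquad g^k/\norm{g^k}\in\{e_+,e_-\},\qquad 1\le\norm{g^k}\le\norm{v(x^k)} .
\end{equation}
In particular the run is infinite, the perturbation in (v) is never used, and only finitely many iterations reduce the radius. Those iterations do not move the iterate, and we omit them from the numbering.

Write $x^k=(\xi_k,y_k)$, and call $l_k:=|\xi_{k+1}-\xi_k|$ the \emph{width} of the $k$th step. The step is \emph{inward} if $d^k=-v(x^k)/\norm{v(x^k)}$, and \emph{outward} otherwise. The interval $[\gamma\mu(x^k),\mu(x^k)]$ contains one of $1,\gamma,\gamma^2,\dots$. Hence Lemma \ref{lem:steps}(a) and \eqref{eq:run} show that
\begin{equation}\label{eq:inward}
t_k\ge\gamma\mu(x^k)\quad\text{and}\quad l_k\ge\alpha\gamma\mu(x^k)\qquad\text{for every inward step.}
\end{equation}
We say that $x$ is \emph{on the floor} if $|\xi|<\rho(y)$. Off the floor, $N(x)=|\xi|$.

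\begin{lem}[Contraction of the Zigzag]\label{lem:zigzag}
In such a run, if $x^k$ is off the floor for $k_0\le k<k_1$, then $\sum_{k_0\le k<k_1}l_k\le\Gamma|\xi_{k_0}|$.
\end{lem}

\begin{proof}
Split these steps into consecutive \emph{blocks}, each a possibly empty string of outward steps followed by one inward step. A string of outward steps may be left over at the end.

The steps of an outward string have a common direction, so Lemma \ref{lem:steps}(b) applies to the string as a whole. If it starts at $|\xi|=a$ and has total width $b$, then $a+b\le a+\eta(\min\{1,a\}+b)$. Hence
\begin{equation}\label{eq:out}
b\le2\eta\min\{1,a\}.
\end{equation}
Consider a block that starts at $|\xi|=a$ and ends at $|\xi|=a'$, and let $l$ be the width of its inward step. By \eqref{eq:inward}, \eqref{eq:out} and \eqref{eq:eta}, $b\le l/2$. If the inward step does not cross the axis, then
\begin{equation}\label{eq:nocross}
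a'=a+b-l\le a-l/2 .
\end{equation}
If it crosses, then $l=(a+b)+a'$, and Lemma \ref{lem:steps}(b) gives $a'\le(a+b)+2\eta l$. So $2a'\le(1+2\eta)l$ and $(1-2\eta)l\le2(a+b)$. With \eqref{eq:out} we get
\begin{equation}\label{eq:cross}
a'\le\frac{1+2\eta}2\,l\le l,\qquad l\le2\,\frac{1+2\eta}{1-2\eta}\,a\le4a .
\end{equation}

Let $l$ and $l'$ be the widths of two successive crossing steps. The blocks between them decrease $|\xi|$, by \eqref{eq:nocross}. Thus \eqref{eq:cross} and \eqref{eq:eta} give
\[
l'\le\frac{(1+2\eta)^2}{1-2\eta}\,l<\gamma^{-1/2}\,l .
\]
One of the two steps goes left and has width $\frac12\gamma^i$, while the other goes right and has width $\frac12\gamma^{j+1/2}$, with $i,j$ integers. So $l'/l$ is an odd power of $\sqrt\gamma$, and the last inequality improves to $l'\le\sqrt\gamma\,l$.

Put $a_0:=|\xi_{k_0}|$. The first crossing has width at most $4a_0$, so the crossings have total width at most $L:=4a_0/(1-\sqrt\gamma)$. By \eqref{eq:nocross} and \eqref{eq:cross}, the other inward steps have total width at most $2a_0+2L$. The outward steps within blocks add at most half of the inward total. The leftover string starts at $|\xi|\le4a_0$, so its width is at most $a_0$ by \eqref{eq:out}. The sum of all widths is therefore at most $\frac32(2a_0+3L)+a_0\le\frac{11}2L=\Gamma a_0$.
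\end{proof}

\begin{thm}[Limits with Empty Subdifferential]\label{thm:empty}
For every $\gamma\in(0,1)$ there are a directionally Lipschitz function $f:\R^2\to\R$ satisfying $\cH$ and a set $X\subset\R^2$ of full measure with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $f$ has no stationary point, and $\csd f(x)=\emptyset$ exactly when $x\in\{0\}\times\Z$.
\item For every $x^0\in X$ and all values of $m,\eps_0,\nu_0,\beta,\theta_\eps,\theta_\nu$, the GS Algorithm with backtracking factor $\gamma$ stalls at a point of $\{0\}\times\Z$ with probability one.
\end{enumerate}
\end{thm}

\begin{proof}
Take $f$ and $X$ as above. Part (a) follows from Lemma \ref{lem:f}. For (b), consider a run for which the conclusions of Lemma \ref{lem:rec} hold.

We first show that the run converges. Each step lowers $y$ by at least $t_k/2$ and at most $l_k/\alpha$. By Lemma \ref{lem:zigzag}, the total descent before the first visit to the floor, or in the whole run if there is no visit, is at most $\Gamma|\xi_0|/\alpha$. Suppose $x^k$ is on the floor. Then $y_k\notin\Z$, and Lemma \ref{lem:steps}(b) gives $l_k\le3\rho(y_k)$, whence $|\xi_{k+1}|\le4\rho(y_k)$. By Lemma \ref{lem:zigzag} and \eqref{eq:eta}, the descent from $x^k$ to the next iterate on the floor, or in the rest of the run if there is none, is at most
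\[
\frac{3+4\Gamma}{\alpha}\,\rho(y_k)=\frac{(3+4\Gamma)\eta}4\,\dist(y_k,\Z)<\dist(y_k,\Z).
\]
By induction on the visits, all later iterates satisfy $y>\lfloor y_k\rfloor$. In every case
\begin{equation}\label{eq:length}
\sum_kt_k\le2\bigl(1+\Gamma|\xi_0|/\alpha\bigr),
\end{equation}
so the run stalls at some point $\bx$.

Suppose $\bx\notin T$. Then $\mu(x^k)\to\mu(\bx)>0$ while $t_k\to0$. By \eqref{eq:inward}, all late steps are outward, so all late iterates lie on the same side of the axis. The part of $B_{\bar\eps/2}(\bx)$ strictly on that side is open and nonempty. By Lemma \ref{lem:rec}, in infinitely many iterations it contains all $m$ samples. In such a late iteration all $m+1$ gradients are positive multiples of $v(x^k)$, and the step is inward. This contradiction shows that $\bx\in T$.
\end{proof}

\begin{rem}
The same proof works in any dimension $n\ge2$ if $f$ is taken independent of the additional variables. It is also inessential that $f$ is unbounded below. Given $\eps_0$ and a bounded set of starting points in $X$, \eqref{eq:length} confines all iterates, samples and trial points to a bounded set. For large $R$, the coercive function $\max\{f(x),\norm x_1-R\}$ agrees with $f$ near that set. It is directionally Lipschitz, satisfies $\cH$, and almost surely produces the same runs from those starting points.
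\end{rem}

\subsection{Characterization of the Non-Stationary Limits}
We now realize an arbitrary blocking pair $(C,K)$. The notation of Section \ref{sec:empty} is no longer in force.

In case (E), take $a$ and $w$ from Definition \ref{def:block} and set $\phi(s):=s+\mathrm{sign}(s)\sqrt{|s|}$. In case (N), set $p:=\proj_C(0)$, $a:=p/\norm p$ and $\phi(s):=\norm p\,s$. Since $-p\notin\intr K^*$, there is again a unit vector $w\in K$ with $\ip aw\le0$. In both cases $\phi$ is concave on $(0,\infty)$, and there is a constant $B$ with $|\phi(s)|\le B|s|^{1/2}$ for $|s|\le1$.

\begin{lem}[Realization of a Blocking Pair]\label{lem:real}
There is a directionally Lipschitz function $f$ satisfying $\cH$, with $\csd f(0)=C$ and $\hcsd f(0)=K$, such that
\begin{enumerate}[label=(\alph*)]
\item $sa\in\cD$, $f(sa)=\phi(s)$ and $\nabla f(sa)=\phi'(s)a$ for all $s>0$;
\item $f(-sa)\ge s^{1/3}$ for $0<s\le1$;
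\item on $\cD$ we have $\nabla f\in[1,\infty)a$ in case (E), and $\ip{\nabla f}{a}\ge\norm p$ in case (N).
\end{enumerate}
\end{lem}

\begin{proof}
The function has the form
\[
f(x):=\phi(\ip ax)+AW(x)-\psi(x),
\]
where $A$ is a large constant. The term $W$ is a wall that keeps the iterates from passing the origin, and $\psi$ supplies the required subgradients.

\emph{The wall.} Fix a unit vector $u\in\intr K^*$, put $\kappa:=-\frac12\ip wu\in(0,\frac12]$, and let
\[
\chi(s):=\frac{s|s|}{1+s^2},\qquad q(x):=\ip wx-\kappa\chi(\ip ax),\qquad W(x):=\Theta(q(x))^{1/4}.
\]
The function $q$ is $C^1$ with $\nabla q(0)=w$. Since $0\le\chi'\le1$, we have $\norm{\nabla q}\le2$ and $\ip{\nabla q}{u}\le-\kappa$ everywhere. So $W$ is locally constant off the closed null set $q^{-1}(\cC)$, and is nonincreasing in all directions near $u$. Because $\ip aw\le0$, we have $q(sa)<0$ for $s>0$, and $q(-sa)\ge\kappa s^2/2$ for $0<s\le1$. Thus $W$ vanishes near $sa$ for $s>0$. By \eqref{eq:cantor}, there is $c_0>0$ with $W(-sa)\ge c_0s^{1/3}$ for $0<s\le1$. Set $A:=(B+2)/c_0$.

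\emph{The term $\psi$.} Choose points $z^j\to0$, $j\ge1$, outside $q^{-1}(\cC)$ such that $b_j:=-\ip a{z^j}$ satisfies $0<b_{j+1}<b_j/4$. Put $c_j:=b_j/(2j)$. For odd $j$ let $h^j:=a/j$. For even $j$ choose nonzero vectors $h^j$ in $K$ in case (E), and in $C-p$ in case (N), so that every point of that set is a cluster point of them. Let $R:=\Theta$ in case (E), and $R(s):=\min\{1,\max\{0,s\}\}$ in case (N). Define
\[
\ell_j(x):=\min\Bigl\{\frac{c_j}3-\ip{h^j}{x-z^j},\ -\frac1j\Bigl(\ip ax+\frac{b_j}2\Bigr)\Bigr\},
\]
\[
\psi_j:=c_jR(\ell_j/c_j),\qquad\psi:=\sup_j\psi_j .
\]
Since $0\le\psi_j\le c_j\to0$, the function $\psi$ is continuous. Also $\psi_j(x)=0$ if $\ip ax\ge-b_j/2$. Hence $\psi(x)=0$ if $\ip ax\ge0$, and $\psi(x)\le\norm x$ for all $x$. This gives (b) and the formulas in (a).

If $\ip ax<0$, then $\psi_j(x)>0$ for large odd $j$. So on this open half-space $\psi$ is locally a maximum of finitely many $\psi_j$. In case (E) each $\psi_j$ is locally constant off a closed null set. In case (N) it is piecewise affine with gradients among $0$, $-h^j$ and $-a/j$, and $\ip{h^j}a\ge0$ by the projection theorem. Let $\cD$ be the set of points with $\ip ax\ne0$ near which $W$ is constant and $\psi$ is constant (case (E)) or affine (case (N)). Then $\cH$, (a) and (c) hold.

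\emph{Upper estimates.} Write $f_0:=f-AW$ and let $d\in\intr K^*$. In case (E), $\ip ad<0$ and each $\ell_j$ is nondecreasing along $d$. So, for $t>0$,
\begin{equation}\label{eq:upE}
f_0(x+td)-f_0(x)\le\phi(\ip a{x+td})-\phi(\ip ax)\le0 .
\end{equation}
In case (N), $f_0$ is the infimum of the piecewise affine functions $\ip p\cdot-\psi_j$, whose gradients lie in $C+j^{-1}\bB$. Therefore
\begin{equation}\label{eq:upN}
f_0(x+td)-f_0(x)\le t\bigl(\sigma_C(d)+\norm d/J\bigr)
\end{equation}
holds for all $x$ and $t>0$ when $J=1$. It holds for any given $J$ when $x$ and $t$ are small, because the $\psi_j$ with $j<J$ vanish near $0$. Taking $d$ near $u$ shows that $f$ is directionally Lipschitz in both cases.

For fixed $d\in\intr K^*$ we have $\ip{\nabla q(0)}d=\ip wd<0$, so $W$ is nonincreasing along $d$ near $0$. Let $v\in\rsd f(x)$ with $x$ near $0$. In case (E), \eqref{eq:upE} gives $\ip vd\le\phi'(\ip ax)\ip ad$, where $\phi'(0)=+\infty$. This bound tends to $-\infty$ as $x\to0$, so $\sd f(0)=\emptyset$. In case (N), \eqref{eq:upN} and \eqref{eq:supp} give $\sd f(0)\subset C$. In both cases $\ip vd$ is bounded above near $0$, so $\hsd f(0)\subset K$.

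\emph{Lower estimates.} Near $z^j$, the functions $\psi_i$ with $i<j$ vanish, and those with $i>j$ are less than $c_j/4$. At $z^j$ the two terms defining $\ell_j$ equal $c_j/3$ and $c_j$, and $\psi_j(z^j)\ge c_j/3$. Hence, for $x$ near $z^j$,
\[
f(x)=\phi(\ip ax)-c_jR\bigl(\tfrac13-\ip{h^j}{x-z^j}/c_j\bigr)+\text{const}.
\]
In case (N) this gives $\nabla f(z^j)=p+h^j$, so $C\subset\sd f(0)$. In case (E), \eqref{eq:cantor} shows that $\phi'(-b_j)a+sh^j\in\rsd f(z^j)$ for every $s\ge0$, so $K\subset\hsd f(0)$. In both cases Proposition \ref{prop:rw} now yields $\csd f(0)=C$ and $\hcsd f(0)=K$.
\end{proof}

\begin{thm}[Non-Stationary Stalls]\label{thm:char}\
\begin{enumerate}[label=(\alph*)]
\item Let $f$ satisfy $\cH$. With probability one, if the GS Algorithm stalls at a non-stationary point $\bx$ at which $f$ is directionally Lipschitz, then $(\csd f(\bx),\hcsd f(\bx))$ is a blocking pair.
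\item Conversely, every blocking pair equals $(\csd f(0),\hcsd f(0))$ for a directionally Lipschitz function $f$ that satisfies $\cH$ and has the following property. For each $\gamma\in(0,1)$ there is a starting point from which, for all values of the other parameters, the GS Algorithm stalls at $0$ with probability one.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Consider a run that satisfies the conclusions of Lemma \ref{lem:rec} and stalls at such a point $\bx$. Suppose that $(C,K):=(\csd f(\bx),\hcsd f(\bx))$ is not blocking. We find nonempty open sets $U_1,\dots,U_m\subset B_{\bar\eps/2}(\bx)$ and $\bar t>0$ such that, for large $k$, every $t\in(0,\bar t)$ satisfies \eqref{eq:armijo} whenever $x^{k,i}\in U_i$ for all $i$. This contradicts $t_k\to0$.

First let $C=\emptyset$. As $x\to\bx$, the regular subgradients at $x$ tend to infinity in norm, and their directions cluster only in $K$. Since (E) fails, there are $c>0$ and $\eta\in(0,\bar\eps/2)$ such that $\ip v{v'}\ge c\norm v\norm{v'}$ for any regular subgradients $v,v'$ at points of $B_\eta(\bx)$. Let all the $U_i$ equal one ball in $\cD\cap B_\eta(\bx)$ on which $\norm{\nabla f}$ is bounded, say by $M>0$. Choose $\eta'\in(0,\eta)$ so that every regular subgradient $v$ on $B_{\eta'}(\bx)$ has $\norm v\ge M/c$.

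Suppose that $x^k\in B_{\eta'/2}(\bx)$ and the samples lie in $U_1$. Then $\norm{g^k}\le M$. Writing $g^k=\sum_i\lambda_iv^i$ as a convex combination of the gradients in step (ii), we get, for every such $v$,
\[
\ip v{g^k}\ge c\norm v\sum_i\lambda_i\norm{v^i}\ge M\norm{g^k}.
\]
So $\ip v{d^k}\le-M<-\beta\norm{g^k}$, and by \eqref{eq:mvt} we can take $\bar t=\eta'/2$.

Now let $C\ne\emptyset$. Then $p:=\proj_C(0)\ne0$, and $\bd:=-p/\norm p\in\intr K^*$ because (N) fails. Fix $\beta'\in(\beta,1)$, and take $\eta$ from Lemma \ref{lem:usc} with $M=-\beta'\norm p$. Choose $\delta\in(0,\norm p)$ so small that $\beta(\norm p+\delta)<\beta'\norm p$ and that
\begin{equation}\label{eq:near}
\norm g\le\norm p+\delta,\qquad\ip g\bd\le-\norm p+\delta
\end{equation}
together imply $-g/\norm g\in B_\eta(\bd)$. By Lemma \ref{lem:usc} there is $\eta'\in(0,\bar\eps/2)$ such that every gradient on $B_{\eta'}(\bx)$ satisfies the second inequality in \eqref{eq:near}. Now use Lemma \ref{lem:short}, Carath\'eodory's theorem and the continuity of $\nabla f$ on $\cD$. They provide nonempty open sets $U_1,\dots,U_m\subset\cD\cap B_{\eta'}(\bx)$ such that $\norm{g^k}\le\norm p+\delta$ whenever $x^{k,i}\in U_i$ for all $i$.

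For large $k$ with such samples, $g^k$ satisfies \eqref{eq:near}, so $d^k\in B_\eta(\bd)$. By \eqref{eq:mvt},
\[
f(x^k+td^k)-f(x^k)\le-\beta'\norm p\,t<-\beta t\norm{g^k}\qquad(0<t<\eta/2),
\]
and we can take $\bar t=\eta/2$.

(b) Let $f$ be the function of Lemma \ref{lem:real}, and assume that all samples lie in $\cD$. Choose an integer $N\geq 1$ with $\gamma^N<1-\gamma$, and set $s_i:=\gamma^i/(1-\gamma^N)$. Then
\[
s_i-\gamma^i=s_{i+N},\qquad\gamma^{i-1}-s_i=cs_i,\quad\text{where }c:=(1-\gamma^N)/\gamma-1>0 .
\]
Fix $i_0\ge1$ such that $(cs_i)^{1/3}>Bs_i^{1/2}$ for all $i\ge i_0$, and let $x^0:=s_{i_0}a$.

Suppose that $x^k=s_ia$ with $i\ge i_0$. By Lemma \ref{lem:real}(a) and (c), $g^k=p$ in case (N), and $g^k\in[1,\phi'(s_i)]a$ in case (E). So if a line search takes place, then $d^k=-a$ and $\norm{g^k}\le\phi'(s_i)$. Every trial step $t\ge\gamma^{i-1}$ fails, since
\[
f(x^k-ta)\ge(t-s_i)^{1/3}\ge(cs_i)^{1/3}>Bs_i^{1/2}\ge f(x^k).
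\]
The step $t=\gamma^i$ passes, since $\phi(s_i-t)\le\phi(s_i)-t\phi'(s_i)$ by concavity. Thus $x^{k+1}=s_{i+N}a$. As $\norm{g^k}$ is bounded away from zero, the radius is reduced only finitely often, and the run stalls at $0$.
\end{proof}

\begin{rem}
There are no blocking pairs when $n=1$, so the dimension in Theorem \ref{thm:empty} is the least possible. For a pointed circular cone $K$, the pair $(\emptyset,K)$ is blocking exactly when the half-angle of $K$ is at least $\pi/4$. For $n\ge2$ the pair $(\emptyset,\Rn_+)$ is blocking and lies on the threshold.
\end{rem}

\subsection{Modified Search Directions}
We turn to the second question of \cite{BL}, for which a much simpler example suffices. For $\omega\in(0,1]$ and $b\in\{1,2\}$, define
\[
f_b(\xi,y):=\xi+b\,S(\omega y/4-\xi),\qquad g:=(1,0).
\]

\begin{prop}[Finite Length]\label{prop:dir}
The function $f_b$ is directionally Lipschitz, satisfies $\cH$, and has no stationary point. Its gradient equals $g$ wherever it exists, and at every other point $(\csd f_b,\hcsd f_b)$ satisfies (N). A sequence $\{x^k\}$ in $\R^2$ has finite length if either
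\begin{enumerate}[label=(\alph*)]
\item $f_1(x^{k+1})\le f_1(x^k)-\omega\norm{x^{k+1}-x^k}$ for all $k$, or
\item $\sup_kf_2(x^k)<\infty$ and $\ip g{x^{k+1}-x^k}\le-\omega\norm{x^{k+1}-x^k}$ for all $k$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $w:=(-1,\omega/4)$, so that $f_b=\ip g\cdot+bS(\ip w\cdot)$. Since $S$ is nondecreasing, $f_b$ is directionally Lipschitz and its regular subgradients lie on the ray $g+\R_+w$, which misses $0$. On $\cD:=\{x\mid\ip wx\notin\cC+\Z\}$ the function is locally affine with gradient $g$. At other points it is neither differentiable nor locally Lipschitz, so Proposition \ref{prop:rw} gives $\csd f_b=g+\R_+w$ and $\hcsd f_b=\R_+w$ there. Because $\ip gw<0$, the shortest vector of this ray is orthogonal to $w$, and (N) holds.

Let $L_k$ be the length of the first $k$ steps. In case (a), the bound $|f_1-\omega y/4|\le\frac12$ gives
\[
\omega L_k\le f_1(x^0)-f_1(x^k)\le\omega L_k/4+1 .
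\]
In case (b), the bound $|f_2-(\omega y/2-\xi)|\le1$ gives
\[
f_2(x^k)-f_2(x^0)\ge\omega L_k-\omega L_k/2-2 .
\]
In both cases $L_k$ is bounded.
\end{proof}

\begin{cor}[Arbitrary Search Directions]\label{cor:dir}
Modify the GS Algorithm by letting $d^k$ in step (iv) be a unit vector chosen by any rule, with $t_k:=0$ if no trial step satisfies \eqref{eq:armijo}. Let $f:=f_1$ with $\omega:=\beta/2$. From every starting point, the modified algorithm stalls at a non-stationary point with probability one. If $t_k>0$ infinitely often, the limit satisfies (N).
\end{cor}

\begin{proof}
Almost surely the run is infinite and $g^k=g$ for all $k$, so $\inf_k\nu_k>0$. We have $f(x^{k+1})\le f(x^k)-\beta t_k$ and $\norm{x^{k+1}-x^k}\le2t_k$. By Proposition \ref{prop:dir}(a) the iterates converge to some $\bx$, and so $t_k\to0$. If (N) fails at $\bx$, then $f$ is affine near $\bx$. For large $k$ with $t_k>0$, the trial step $t_k/\gamma$ would then also satisfy \eqref{eq:armijo}, contrary to the maximality of $t_k$.
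\end{proof}

\begin{rem}\label{rem:gap}
At a point outside $\cD$, all nearby gradients of $f_b$ equal $g$, while $\csd f_b$ is a ray. So, contrary to the last assertion of \cite[Theorem 3]{BL}, continuous differentiability on an open set of full measure cannot replace absolute continuity on lines in the gradient formula for $\csd f$. The stepsize analysis in \cite{BL} uses that assertion. Our proof of Theorem \ref{thm:char}(a) relies on Lemma \ref{lem:short} instead, and so confirms the description of stalls in \cite{BL} for all directionally Lipschitz functions satisfying $\cH$.
\end{rem}

\section{Concluding Remarks}\label{sec:conc}

Under $\cH$, the additional outcome in the theorem of Burke and Lin cannot be removed, and Theorem \ref{thm:empty} shows that a random starting point does not remove it either. For non-stationary limits, Theorem \ref{thm:char} shows that their conditions on $\csd f(\bx)$ and $\hcsd f(\bx)$ admit exactly one improvement: an empty subdifferential may be excluded when any two directions of the horizon cone make an acute angle.

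Proposition \ref{prop:dir} limits the possible remedies. Part (a) covers arbitrary directions under a sufficient decrease test of the usual strength. Part (b) covers arbitrary acceptance rules that keep the values bounded above, provided the angle between each step and $-g^k$ stays below a fixed acute angle. A method that succeeds on the whole class must therefore give up both features. We make no claim about methods that do so.

Two restrictions should be kept in mind. The function in Theorem \ref{thm:empty} depends on $\gamma$, and the starting point in Theorem \ref{thm:char}(b) is specially chosen. We do not know whether one function can serve in Theorem \ref{thm:empty} for all $\gamma$, nor which blocking pairs can attract an open set of starting points with probability one. In addition, each construction places part of the variation of $f$ on a null set, where no sample detects it. The examples therefore do not show failure on functions that are absolutely continuous on lines, such as the spectral functions for which the method was first used.

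\end{document}
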